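# Exact solvability conditions for general systems of variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when monotonicity and Lipschitz constants guarantee that a finite system of variational inequalities has a solution on every nonempty bounded closed convex subset of an infinite-dimensional Hilbert space. The operators are Lipschitzian, are chosen independently of one another, and satisfy prescribed homogeneous quadratic two-point inequalities in each variable. We prove that all such systems are solvable if and only if positive weights make every strongly connected block monotone. If some block fails this test and one of its operator classes has nonempty interior, the systems encode every Lipschitzian fixed-point problem on a ball. They can then lack approximate solutions, and in finite dimensions deterministic algorithms need exponentially many evaluations. For the general system of variational inequalities (GSVI) with $\alpha$- and $\beta$-inverse-strongly monotone operators, the exact condition is $\rho_1/\alpha+\rho_2/\beta\le4$. Throughout this region, under standard assumptions that include consistency, an explicit rule converges strongly to a solution of the GSVI with variational inequality and fixed-point constraints.

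## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. We write $\mathrm{Fix}(T)$ for the fixed-point set of a mapping $T$, and $\to$ and $\rightharpoonup$ for strong and weak convergence. Given $A:C\to H$, the variational inequality problem (VIP) asks for $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Its solution set is $\mathrm{VI}(C,A)$. Browder [4] and Hartman and Stampacchia [9] proved that this set is nonempty when $C$ is bounded and $A$ is monotone and continuous.

Given $B_1,B_2:C\to H$ and $\rho_1,\rho_2>0$, the general system of variational inequalities (GSVI) asks for $(u^*,v^*)\in C\times C$ such that

$$
\begin{cases}\langle\rho_1B_1v^*+u^*-v^*,\,z-u^*\rangle\ge0,&\forall z\in C,\\ \langle\rho_2B_2u^*+v^*-u^*,\,z-v^*\rangle\ge0,&\forall z\in C.\end{cases}\tag{1}
$$

Verma [19] studied the case $B_1=B_2$, and Ceng, Wang and Yao [6] the general case.

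**Lemma 1.1 ([6]).** *The pair $(u^*,v^*)$ solves (1) exactly when $v^*=P_C(I-\rho_2B_2)u^*$ and $u^*$ is a fixed point of $G:=P_C(I-\rho_1B_1)P_C(I-\rho_2B_2)$.*

It is customary to take $B_1$ and $B_2$ to be $\alpha$- and $\beta$-inverse-strongly monotone, with

$$
\rho_1<2\alpha,\qquad\rho_2<2\beta,\tag{2}
$$

so that $G$ is nonexpansive. Under (2), Cai, Shehu and Iyiola [5] approximated a common fixed point of $G$ and an asymptotically nonexpansive mapping. The article [21], our starting point, added a VIP constraint by means of the line search of Reich et al. [15].

The hypotheses of [21] are uneven. The operator of the VIP need not be monotone or Lipschitzian, while the GSVI remains subject to (2). This suggests asking whether (2) is only a limitation of the method, and what hypotheses a system really needs. We study this question for the problem of finding $x=(x_1,\dots,x_m)\in C^m$ with

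$$
\langle F_i(x),z-x_i\rangle\ge0,\qquad\forall z\in C,\quad i=1,\dots,m.\tag{3}
$$

Each $F_i$ is Lipschitzian and may be subject, in each variable, to any combination of conditions such as strong monotonicity, inverse-strong monotonicity and relaxed cocoercivity.

One sufficient condition is classical. If positive weights make $(w_iF_i)_i$ monotone, as in Rosen's treatment of concave games [16], then [4, 9] apply. Triangular arrangements of such systems can be solved one block at a time. Our main result, Theorem 3.6, is the converse: in infinite dimensions, no other hypotheses of this kind guarantee a solution on all bounded sets.

Theorem 3.7 shows that, under a nondegeneracy assumption, systems that fail the test contain every Lipschitzian fixed-point problem on a ball. The same test then separates dimension-free from exponential complexity. For (1), the rectangle (2) is replaced by the triangle

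$$
\rho_1/\alpha+\rho_2/\beta\le4.\tag{4}
$$

Outside this triangle, existence can fail even for gradients of convex quadratic functions.

Section 2 collects definitions and tools. Section 3 proves the criterion, its consequences, and a strong convergence theorem valid on the whole region (4). Section 4 gives examples.

## 2. Preliminaries

A *class* is a nonempty compact convex subset $\Gamma$ of $\{(s,t)\in\mathbb R^2:s^2\le t\}$. It is *solid* if it has an interior point in $\mathbb R^2$. A pair of vectors $(a,b)$ is *$\Gamma$-admissible* if

$$
(\langle a,b\rangle,\|b\|^2)\in\|a\|^2\,\Gamma .
$$

An operator $B:C\to H$ is *of class $\Gamma$* if $(x-y,Bx-By)$ is $\Gamma$-admissible for all $x,y\in C$. Up to a change of coordinates, this is the scaled relative graph description of Ryu, Hannah and Yin [17]. The usual hypotheses become linear inequalities:

(a) $L$-Lipschitzian: $t\le L^2$;

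(b) $\eta$-strongly monotone: $s\ge\eta$ (monotone when $\eta=0$);

(c) $\alpha$-inverse-strongly monotone: $s\ge\alpha t$;

(d) relaxed $(\gamma,\eta)$-cocoercive: $s\ge\eta-\gamma t$.

Any consistent family of such inequalities that implies a Lipschitz bound defines a class.

A mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. A mapping $T:C\to C$ is *asymptotically nonexpansive* if each $T^n$ is $(1+\theta_n)$-Lipschitzian, where $0\le\theta_n\to0$. The normal cone of a convex set $K$ is denoted by $N_K$.

**Lemma 2.1 ([4, 9, 11]).** *Let $W:C\to H$ be monotone and $L$-Lipschitzian. Then $\mathrm{VI}(C,W)$ is closed and convex, and it is nonempty if $C$ is bounded. For $y\in C$ put $u=P_C(y-\frac1{2L}Wy)$ and $w=P_C(y-\frac1{2L}Wu)$. Then $\|w-u\|\le\frac12\|y-u\|$, and*

$$
\|w-x^*\|^2\le\|y-x^*\|^2-\tfrac34\|y-u\|^2,\qquad \langle Wu,u-z\rangle\le3L\|y-u\|\|u-z\|
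$$

*for all $x^*\in\mathrm{VI}(C,W)$ and $z\in C$. If $y_n\rightharpoonup z$ and $y_n-u_n\to0$, then $z\in\mathrm{VI}(C,W)$.*

**Lemma 2.2.** (i) ([12]) *The closed unit ball of an infinite-dimensional Hilbert space has a Lipschitzian self-mapping $S$ with $\inf_z\|z-Sz\|>0$.*

(ii) ([1]; see also [7, 10]) *There are constants $L_*,\varepsilon_*,c_*>0$ such that, for all large $d$, a deterministic algorithm that finds $z$ with $\|z-Sz\|\le\varepsilon_*$ for every $L_*$-Lipschitzian self-mapping $S$ of the Euclidean unit ball of $\mathbb R^d$ needs at least $e^{c_*d}$ evaluations of $S$ in the worst case.*

The next example uses a multiplication operator without eigenvalues, as does Shkarin's counterexample to Rolle's theorem [18].

**Lemma 2.3.** *Every infinite-dimensional Hilbert space contains a nonempty closed convex subset $K$ of the unit ball and a vector $b$, with $\|b\|\le1$, such that no $y\in K$ satisfies $y+b\in N_K(y)$.*

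*Proof.* We may work in a subspace identified with $L^2(0,1)$. Put $b(\tau)=1-\tau$ and $K=\{\sqrt\tau\,z:\|z\|\le1\}$, a weakly compact convex set. Suppose that $y=\sqrt\tau\,z$ satisfies the inclusion. Then $\sqrt\tau(y+b)$ is normal to the unit ball at $z$, so

$$
(\lambda-\tau)z(\tau)=\sqrt\tau\,(1-\tau),\qquad\lambda\ge0,\qquad\lambda(1-\|z\|)=0 .
$$

For $0\le\lambda<1$, the function $z$ is not square integrable. For $\lambda\ge1$, we get $|z(\tau)|\le\sqrt\tau$, so $\|z\|<1$, which contradicts the last equality. ∎

The remaining three lemmas are needed only for Theorem 3.11. The first is contained in the proofs of Lemmas 3.2–3.5 and Theorem 3.6 of [21], following [15].

**Lemma 2.4.** *Let $A:H\to H$ be pseudomonotone and uniformly continuous on bounded sets, with $\mathrm{VI}(C,A)\ne\emptyset$. Assume that $\|Az\|\le\liminf\|Az_n\|$ whenever $C\ni z_n\rightharpoonup z$. Fix $\mu>0$, $\ell\in(0,1)$ and $\lambda\in(0,1/\mu)$. For $w\in C$ put $r=w-P_C(w-\lambda Aw)$. Let $\tau$ be the largest of $1,\ell,\ell^2,\dots$ with $\langle Aw-A(w-\tau r),r\rangle\le\frac\mu2\|r\|^2$, and let $Qw$ be the projection of $w$ onto*

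$$
\{u\in C:\langle A(w-\tau r),u-w\rangle+\tfrac\tau{2\lambda}\|r\|^2\le0\}.
$$

*Then $\|Qw-x^*\|^2\le\|w-x^*\|^2-\|w-Qw\|^2$ for every $x^*$ in the closed convex set $\mathrm{VI}(C,A)$. If $w_n\rightharpoonup z$ and $w_n-Qw_n\to0$, then $z\in\mathrm{VI}(C,A)$.*

**Lemma 2.5 (see [13]).** *Let $T:C\to C$ be asymptotically nonexpansive with a fixed point. Then $\mathrm{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.*

**Lemma 2.6 ([20]).** *Let $0\le s_{n+1}\le(1-\gamma_n)s_n+\gamma_nb_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

## 3. Main Results

Throughout this section we fix a *type*, that is, a matrix $\mathbf\Gamma=(\Gamma_{ij})_{i,j=1}^m$ of classes. System (3) is *of type $\mathbf\Gamma$* if each $F_i:C^m\to H$ is of class $\Gamma_{ij}$ in its $j$th variable whenever the other variables are fixed. For bounded $C$, the solutions are the zeros of the nonnegative function

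$$
\operatorname{gap}(x)=\max_i\sup_{z\in C}\langle F_i(x),x_i-z\rangle .
$$

Draw an arc $i\to j$ when $i\ne j$ and $\Gamma_{ij}\ne\{(0,0)\}$. The strongly connected components of this directed graph are the *blocks*.

A *configuration* on a block $J$ consists of vectors $a_j,b_{ij}$ $(i,j\in J)$ in some Euclidean space, with each $(a_j,b_{ij})$ being $\Gamma_{ij}$-admissible. Its *values* are

$$
q_i=\sum_{j\in J}\langle a_i,b_{ij}\rangle,\qquad i\in J.
$$

**Definition 3.1.** A block $J$ is *monotone* if there are weights $w_i>0$ such that $\sum_{i\in J}w_iq_i\ge0$ for every configuration on $J$.

This is a finite-dimensional condition on the constants. After minimizing over the $b_{ij}$, it says that

$$
\sum_{i,j\in J}w_i\min_{(s,t)\in\Gamma_{ij}}\Big(sX_{ij}-\sqrt{t-s^2}\sqrt{X_{ii}X_{jj}-X_{ij}^2}\Big)\ge0
$$

for every positive semidefinite matrix $X=(\langle a_i,a_j\rangle)$.

We begin with an alternative. The separation argument is familiar from diagonal stability [2] and the lossless S-procedure [14].

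**Lemma 3.2.** *A block $J$ is not monotone if and only if some configuration has $q_i<0$ for all $i\in J$.*

*Proof.* Such a configuration clearly excludes monotonicity. Suppose that there is none. Since the classes are convex, orthogonal direct sums of configurations are configurations, and their values add. Scalar multiples are also configurations. Hence the value vectors form a convex cone that misses the open negative orthant. Separation gives $w\ge0$, $w\ne0$, with $\sum w_iq_i\ge0$ for all configurations.

If some weight vanishes, strong connectedness gives an arc $i\to j$ in $J$ with $w_i>0=w_j$. Choose a $\Gamma_{ij}$-admissible pair $(a,b)$ in $\mathbb R^2$ with $b\ne0$. Put $a_j=\tau a$, $b_{ij}=\tau b$ and $a_i=-b$, and let the other $a$'s vanish. Complete the configuration with $b_{ii}$ independent of $\tau$. The weighted sum of its values is $w_i(\langle a_i,b_{ii}\rangle-\tau\|b\|^2)$, which is negative for large $\tau$. Thus all weights are positive. ∎

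A linear map of a Euclidean space $E$ acts on the Hilbert tensor product $E\otimes Y$ through the first factor. We use the same symbol for both maps. Inequalities between real vectors are understood componentwise.

**Lemma 3.3.** *Let $J$ be a block that is not monotone. There are a Euclidean space $E$, unit vectors $e_i\in E$ and linear maps $L_{ij}$ of $E$ $(1\le i,j\le m)$ with the following properties.*

(i) *On every $E\otimes Y$, the map $L_{ij}$ is of class $\Gamma_{ij}$. If $\Gamma_{ij}$ is solid, this remains true after adding any map whose Lipschitz constant is below a positive bound independent of $Y$.*

(ii) *The matrix $M=(\langle e_i,L_{ij}e_j\rangle)_{i,j\in J}$ is irreducible, and $M\zeta<0$ for some $\zeta>0$.*

*Proof.* Take a configuration with negative values in a space $E$ of even dimension. All the $a_i$ are nonzero. Put $\zeta_i=\|a_i\|$ and $e_i=a_i/\zeta_i$.

Let $(s,t)\in\Gamma_{ij}$ correspond to $(a_j,b_{ij})$. The vector $b_{ij}-sa_j$ is orthogonal to $a_j$ and has norm $\sqrt{t-s^2}\|a_j\|$. Since $\dim E$ is even, there is a skew-symmetric orthogonal map $U_{ij}$ such that

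$$
L_{ij}=sI+\sqrt{t-s^2}\,U_{ij}
$$

sends $a_j$ to $b_{ij}$. For the remaining indices, use any unit vectors, any points of the classes and any skew-symmetric orthogonal maps. On $E\otimes Y$ we have $\langle x,L_{ij}x\rangle=s\|x\|^2$ and $\|L_{ij}x\|^2=t\|x\|^2$. Moreover, $\zeta_i(M\zeta)_i=q_i<0$.

These strict inequalities survive small changes of the data. By convexity, we may move each $(s,t)$ slightly within its class so that $t>0$ on every arc, and so that $(s,t)$ is an interior point whenever the class is solid. This gives (i). For each arc, $\langle e_i,L_{ij}e_j\rangle$ is now a nonzero bilinear function of $(e_i,e_j)$. A small change of the unit vectors makes all these entries nonzero, which gives (ii). ∎

The next lemma singles out one inequality from which the other variables can be eliminated. It uses matrices with positive principal minors, studied in [8].

**Lemma 3.4.** *Let $M$ be a real matrix indexed by $J$, with $M\zeta<0$ for some $\zeta>0$. There are an index $k$, a matrix $D=\operatorname{diag}(d_i)$ with all $d_i>0$, real vectors $u,v$, and a constant $c_0\ge1$ such that:*

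(i) *$(M+D)v=0$, $u^{\mathsf T}(M+D)=0$ and $u_k=v_k=1$. If $M$ is irreducible, no entry of $u$ or $v$ is zero.*

(ii) *If vectors $y_i$ of a Hilbert space and numbers $\lambda_i,\phi\ge0$ satisfy*

$$
\|((M+D)y)_i+\lambda_iy_i\|\le\phi\qquad(i\ne k),
$$

*then $\|y_i\|\le c_0(\|y_k\|+\phi)$ for all $i$. If also $\lambda_i=0$ for all $i\ne k$, then $\|y_i-v_iy_k\|\le c_0\phi$.*

*Proof.* We use the expansion

$$
\det(M+D)=\sum_{J'\subset J}\det M_{J'}\prod_{i\in J\setminus J'}d_i,\tag{5}
$$

where $M_{J'}$ is a principal submatrix and the empty determinant is $1$. Some positive diagonal matrix $D$ satisfies $(M+D)\zeta=0$. Hence (5) shows that $M$ has a negative principal minor.

Choose a minimal set $J_0$ with $\det M_{J_0}<0$, and choose $k\in J_0$. For small positive $d_i$ $(i\in J_0)$ we still have $\det(M+D)_{J_0}<0$. By minimality and (5), all principal minors of $M+D$ within $J_0\setminus\{k\}$ are positive.

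Adjoin the remaining indices $j$ one at a time. A minor containing $j$ equals $d_j$ times the minor without $j$, plus a term independent of $d_j$. Taking each $d_j$ large therefore preserves the signs. We obtain $D$ such that $\det(M+D)<0$ and $M':=(M+D)_{J\setminus\{k\}}$ has only positive principal minors. Both conditions are open in $D$.

Put $u_k=v_k=1$, and define the other entries of $v$ and $u^{\mathsf T}$ by $-(M')^{-1}(M_{ik})_{i\ne k}$ and $-(M_{kj})_{j\ne k}(M')^{-1}$. They are rational functions of $(d_i)_{i\ne k}$.

Suppose that $M$ is irreducible. When all these $d_i$ are large, the Neumann series expresses $v_i$ as the sum of the products

$$
\prod_{h=1}^{n}\big(-M_{i_hi_{h+1}}/d_{i_h}\big)
$$

over the walks $i=i_1,\dots,i_{n+1}=k$ that meet $k$ only at the end. Consider a shortest path from $i$ to $k$ along nonzero entries. Its monomial in the variables $1/d_j$ comes from no other walk, since the distances to $k$ determine the order of its vertices. Thus $v_i$ is not identically zero. The same argument applies to $u_i$. A small change of $D$ therefore makes all these entries nonzero.

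Finally, $\det(M+D)$ is affine in $d_k$ with slope $\det M'>0$. Increase $d_k$ until the determinant vanishes. The Schur complement of $M'$ is then zero, which proves (i).

For (ii), let $\Lambda=\operatorname{diag}(\lambda_i)_{i\ne k}$. By (5), $\det(M'+\Lambda)$ is a combination of all squarefree monomials in the $\lambda_i$, each with a positive coefficient. Every cofactor is a combination of the same monomials. Hence $(M'+\Lambda)^{-1}$ is bounded uniformly for $\Lambda\ge0$, and both estimates follow. ∎

We now realize the added diagonal $D$, and different constraint sets for different variables, by a single set $C$.

Fix $J$, unit vectors $e_i\in E$, linear maps $L_{ij}$, the associated matrix $M$, a positive diagonal matrix $D$, indices $p,r\in J$, and $R\ge1$. Let $Y$ be a Hilbert space with closed unit ball $\mathbb B$, and let $K_i\subset R\mathbb B$ $(i\in J)$ be nonempty, closed and convex. Let $\Psi:Y\to Y$ be $1$-Lipschitzian with $\|\Psi(0)\|\le1$. Consider the inclusion

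$$
\xi_i\in Z_i(y)+N_{K_i}(y_i),\qquad Z_i(y):=((M+D)y)_i+\mathbf 1_{i=p}\Psi(y_r),\qquad i\in J.\tag{6}
$$

Put $H=E\otimes(Y\oplus\mathbb R^{2m})$, and let $\pi_i:H\to Y$ be the adjoint of $y\mapsto e_i\otimes y$.

**Lemma 3.5.** *There are a bounded closed convex set $C\subset H$ and vectors $c_i\in H$, independent of $\Psi$, such that system (3) with*

$$
F_i(x)=\sum_{j=1}^mL_{ij}x_j+c_i+\mathbf 1_{i=p}\,e_p\otimes\Psi(\pi_rx_r)\tag{7}
$$

*has the following properties.*

(i) *The map $x\mapsto(\pi_ix_i)_{i\in J}$ is a bi-Lipschitz bijection from its solution set onto the solution set of (6) with $\xi=0$.*

(ii) *If $\operatorname{gap}(x)\le\delta\le1$, then (6) holds for some $y,\xi$ with $\|\xi_i\|+\|y_i-\pi_ix_i\|=O(\sqrt\delta)$.*

*The diameter of $C$ and the implied constants are bounded independently of $Y$, the $K_i$ and $\Psi$.*

*Proof.* **Step 1.** We construct $C$. For $i\in J$ put

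$$
\omega_i(y)=\sqrt{\kappa^2+M_{ii}d_i\|y\|^2},\qquad\psi_i(y)=\frac{d_i\|y\|^2}{\kappa+\omega_i(y)}.
$$

Here $\kappa\ge1+\max_i|M_{ii}|$ is so large that $\omega_i\ge1$ and $\psi_i\le1$ on $R\mathbb B$. Direct calculation gives

$$
\kappa+M_{ii}\psi_i=\omega_i,\qquad\omega_i(y)\nabla\psi_i(y)=d_iy.\tag{8}
$$

The radial derivative $d_i\|y\|/\omega_i(y)$ is nonnegative and increases with $\|y\|$. So $\psi_i$ is convex on $R\mathbb B$, and its gradient is Lipschitzian there.

Let $f_1,\dots,f_m,g_1,\dots,g_m$ be an orthonormal basis of $\mathbb R^{2m}$. Put

$$
C_i=\{e_i\otimes(y+hf_i+g_i):y\in K_i,\ \psi_i(y)\le h\le1\}\quad(i\in J),
$$

and $C_i=\{e_i\otimes g_i\}$ for $i\notin J$. These sets are convex and weakly compact, and hence so is $C:=\operatorname{conv}\bigcup_iC_i$.

Put $c_i=e_i\otimes(\kappa f_i-\kappa'g_i)$. The functional $\langle e_i\otimes g_i,\cdot\rangle$ equals $1$ on $C_i$ and $0$ on the other $C_j$. The terms of $F_i$ that do not involve $\kappa'$ are uniformly bounded on $C^m$. Thus a large $\kappa'$ ensures that

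$$
\langle F_i(x),z'-z\rangle\ge1\qquad(x\in C^m,\ z\in C_i,\ z'\in C_j,\ j\ne i).\tag{9}
$$

**Step 2.** We locate approximate solutions. Let $\operatorname{gap}(x)\le\delta$, and write $x_i$ as a convex combination $\sum_j\lambda_jz_j$ with $z_j\in C_j$. By (9),

$$
1-\lambda_i\le\langle F_i(x),x_i-z_i\rangle\le\delta .
$$

The gap is Lipschitzian on $C^m$. After moving $x$ by $O(\delta)$, we may therefore assume that $x_i\in C_i$ for all $i$ and that $\operatorname{gap}(x)=O(\delta)$.

For $i\in J$, let $(y_i,h_i)$ be the coordinates of $x_i$, and let $(y',h')$ be those of a point $z\in C_i$. Then

$$
\langle F_i(x),x_i-z\rangle=\langle Z_i(y)-d_iy_i,\,y_i-y'\rangle+(\kappa+M_{ii}h_i)(h_i-h').\tag{10}
$$

The choice $y'=y_i$, $h'=\psi_i(y_i)$ gives $h_i-\psi_i(y_i)=O(\delta)$. After another move of size $O(\delta)$, we have

$$
x_i=e_i\otimes(y_i+\psi_i(y_i)f_i+g_i)\quad(i\in J),\qquad x_i=e_i\otimes g_i\quad(i\notin J).\tag{11}
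$$

**Step 3.** We pass to (6). For a point of the form (11) and $h'=\psi_i(y')$, formula (8) turns the right side of (10) into

$$
\langle Z_i(y),y_i-y'\rangle-\omega_i(y_i)\big[\psi_i(y')-\psi_i(y_i)-\langle\nabla\psi_i(y_i),y'-y_i\rangle\big].\tag{12}
$$

The subtracted term lies between $0$ and $(\sigma-1)\|y'-y_i\|^2$ for some constant $\sigma>1$.

Take $y_i'=P_{K_i}(y_i-Z_i(y)/\sigma)$. Then $\langle Z_i(y),y_i-y_i'\rangle\ge\sigma\|y_i-y_i'\|^2$, so (12) gives $\|y_i-y_i'\|^2=O(\delta)$. Also $\sigma(y_i-y_i')-Z_i(y)\in N_{K_i}(y_i')$. Hence $y'=(y_i')_{i\in J}$ satisfies (6) with

$$
\xi_i=Z_i(y')-Z_i(y)+\sigma(y_i-y_i')=O(\sqrt\delta).
$$

This proves (ii).

When $\delta=0$, none of the moves changes anything. Thus every solution has the form (11), where $y$ solves (6) with $\xi=0$. Conversely, take such a $y$ and define $x$ by (11). By (10) and (12), $\langle F_i(x),x_i-z\rangle\le0$ for $z\in C_i$. By (9), the same holds on the other $C_j$, and hence on $C$. Since (11) is Lipschitzian in $y$, this proves (i). ∎

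**Theorem 3.6.** *Let $\mathbf\Gamma$ be a type and let $H$ be an infinite-dimensional real Hilbert space. The following statements are equivalent.*

(a) *Every system of type $\mathbf\Gamma$ on a nonempty bounded closed convex subset of $H$ has a solution.*

(b) *Every such system with affine operators has a solution.*

(c) *Every block of $\mathbf\Gamma$ is monotone.*

*Proof.* Clearly (a) implies (b).

**Step 1.** We show that (c) implies (a). Order the blocks so that the operators of each block depend only on its own variables and on those of earlier blocks. Suppose that the earlier variables have been determined, and let $x,x'\in C^J$. Changing one variable at a time gives $F_i(x)-F_i(x')=\sum_{j\in J}b_{ij}$, where $(x_j-x_j',b_{ij})$ is $\Gamma_{ij}$-admissible. Therefore $(w_iF_i)_{i\in J}$ is monotone and Lipschitzian on $C^J$. By Lemma 2.1 its VIP has a solution, and this solution satisfies each inequality of the block. Continue with the next block.

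**Step 2.** We show that (b) implies (c). Suppose that a block $J$ is not monotone. Take the data of Lemmas 3.3 and 3.4, and let $Y$ be a copy of $H$. Then $E\otimes(Y\oplus\mathbb R^{2m})$ is isometrically isomorphic to $H$. Take $K,b$ from Lemma 2.3 and put $\gamma=\min\{1,d_k/2\}$. Apply Lemma 3.5 with $d_k$ replaced by $d_k-\gamma$, and with

$$
p=r=k,\qquad\Psi\equiv-\gamma b,\qquad K_k=K,\qquad K_i=(c_0+1)\mathbb B\quad(i\ne k).
$$

System (7) is affine and of type $\mathbf\Gamma$.

If it had a solution, some $y$ would satisfy (6) with $\xi=0$. For $i\ne k$, the normal vector in (6) is $\lambda_iy_i$ with $\lambda_i\ge0$. Lemma 3.4(ii) gives $\|y_i\|\le c_0$, so these normal vectors vanish. The same lemma then gives $y_i=v_iy_k$. Since $(M+D)v=0$ for the original $D$, row $k$ becomes

$$
0\in-\gamma(y_k+b)+N_K(y_k).
$$

This contradicts Lemma 2.3. ∎

One solid class in the offending block gives a much stronger conclusion.

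**Theorem 3.7.** *Suppose that some block that is not monotone contains indices $p,r$, possibly equal, for which $\Gamma_{pr}$ is solid. For each $L\ge1$ there are an integer $n_0$ and a constant $c$, depending only on $\mathbf\Gamma$ and $L$, with the following property.*

*Let $Y\ne\{0\}$ be a Hilbert space with closed unit ball $\mathbb B$. There are a closed convex set $C$ of diameter at most $c$, in a Hilbert space of dimension $n_0(\dim Y+2m)$, and a map $\pi:C^m\to\mathbb B$, such that every $L$-Lipschitzian $S:\mathbb B\to\mathbb B$ determines a system of type $\mathbf\Gamma$ on $C$ for which:*

(i) *$\pi$ is a bi-Lipschitz bijection from the solution set onto $\mathrm{Fix}(S)$;*

(ii) *$\|\pi x-S\pi x\|\le c\sqrt{\operatorname{gap}(x)}$ for all $x\in C^m$;*

(iii) *an evaluation of $(F_1,\dots,F_m)$ requires one evaluation of $S$ and no other knowledge of $S$.*

*Proof.* **Step 1.** We define the system. Take the data of Lemmas 3.3 and 3.4, so that $u_pv_r\ne0$, and let $n_0=\dim E$. Put $\Phi(z)=z-SP_{\mathbb B}z$. This map is $(1+L)$-Lipschitzian, its zero set is $\mathrm{Fix}(S)$, and $\|\Phi(z)-z\|\le1$. Choose

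$$
R=6c_0,\qquad K_k=3\mathbb B,\qquad K_i=R\mathbb B\quad(i\ne k),\qquad\Psi(y)=\frac{\epsilon}{u_p}\,\Phi\Big(\frac y{v_r}\Big).
$$

Put $\phi_0=\min\{1,|v_r|/(2c_0)\}$. Fix $\epsilon>0$, independently of $S$ and $Y$, so small that $\|\Psi\|\le\phi_0$ on $R\mathbb B$ and that the Lipschitz constant of $\Psi$ is below both $1$ and the bound in Lemma 3.3(i). Then (7) is of type $\mathbf\Gamma$ and satisfies (iii). Define $\pi x=P_{\mathbb B}\pi_kx_k$.

**Step 2.** We analyze (6). Suppose that it holds with $\|\xi\|:=\max_i\|\xi_i\|\le\phi_0$ and $\|\sum_iu_i\xi_i\|<\epsilon$. Write the normal vectors as $\lambda_iy_i$, where $\lambda_i\ge0$, and $\lambda_i=0$ at interior points.

Lemma 3.4(ii) gives $\|y_i\|\le5c_0<R$. Hence $\lambda_i=0$ for $i\ne k$, and

$$
\|y_i-v_iy_k\|\le c_0\big(\|\Psi(y_r)\|+\|\xi\|\big).\tag{13}
$$

In particular, $z:=y_r/v_r$ satisfies $\|z-y_k\|\le1$. Multiplying row $i$ of (6) by $u_i$ and summing, we obtain

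$$
\lambda_ky_k+\epsilon\,\Phi(z)=\sum_iu_i\xi_i.\tag{14}
$$

Suppose that $\lambda_k>0$. Then $\|y_k\|=3$ and $\|\Phi(z)-y_k\|\le2$, so $\langle\Phi(z),y_k\rangle\ge3$. Pairing (14) with $y_k$ gives $\|\sum_iu_i\xi_i\|\ge\epsilon$, a contradiction.

Thus $\lambda_k=0$. By (14), both $\Phi(z)$ and $\Psi(y_r)$ are $O(\|\xi\|)$. Now (13) yields

$$
\|y_i-v_iy_k\|+\|\Phi(y_k)\|=O(\|\xi\|).\tag{15}
$$

**Step 3.** We conclude. For $\xi=0$, estimate (15) says that $y_i=v_iy_k$ with $y_k\in\mathrm{Fix}(S)$. Conversely, every such $y$ solves (6), because $|v_i|\le c_0$, $(M+D)v=0$ and $\Psi(y_r)=0$. Lemma 3.5(i) gives (i).

If $\operatorname{gap}(x)$ is below a suitable positive constant, Lemma 3.5(ii) and (15) give $\|\Phi(\pi_kx_k)\|=O(\sqrt{\operatorname{gap}(x)})$. Since $P_{\mathbb B}$ is nonexpansive, $\|\pi x-S\pi x\|\le\|\Phi(\pi_kx_k)\|$. For larger gaps, use $\|\pi x-S\pi x\|\le2$ and enlarge $c$. This proves (ii). ∎

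In finite dimensions, every continuous system on a bounded set is solvable [9]. There the criterion governs the cost of finding a solution.

**Corollary 3.8.** (i) *Suppose that all blocks are monotone and $\operatorname{diam}C\le1$. For $0<\varepsilon\le1$, a point with $\operatorname{gap}\le\varepsilon$ can be found with $O(\varepsilon^{-2})$ evaluations and projections. The constant depends only on $\mathbf\Gamma$.*

(ii) *Under the hypothesis of Theorem 3.7, there are $\varepsilon,c>0$ with the following properties, for systems of type $\mathbf\Gamma$ on sets of diameter at most $1$. In every infinite-dimensional Hilbert space, some system has $\operatorname{gap}>\varepsilon$ everywhere. In $\mathbb R^n$, for large $n$, a deterministic algorithm needs at least $e^{cn}$ evaluations in the worst case to reach $\operatorname{gap}\le\varepsilon$, even if it knows $C$.*

*Proof.* (i) Treat the blocks in order, as in Theorem 3.6, and iterate the extragradient step $y\mapsto w$ of Lemma 2.1. Within $N$ steps, one step has $\|y-u\|=O(N^{-1/2})$. By the same lemma, the gaps of the block at that $u$ are $O(N^{-1/2})$. Later blocks do not change them.

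(ii) Replacing $C$ by $\lambda C$ and $F_i$ by $\lambda F_i(\cdot/\lambda)$ preserves the type and multiplies the gap by $\lambda^2$. Enlarging the ambient space changes neither. Now combine Theorem 3.7 with Lemma 2.2. ∎

We turn to the GSVI. Let $m\ge2$, read indices modulo $m$, and let $B_i:C\to H$ be $\alpha_i$-inverse-strongly monotone. Given $\rho_i>0$, consider

$$
\langle\rho_iB_ix_{i+1}+x_i-x_{i+1},\,z-x_i\rangle\ge0,\qquad\forall z\in C,\quad i=1,\dots,m.\tag{16}
$$

For $m=2$ this is (1). Put $\nu_i=1-\rho_i/(2\alpha_i)$.

**Theorem 3.9.** *Let $H$ be infinite-dimensional, and fix the $\alpha_i$ and $\rho_i$. System (16) is solvable for all nonempty bounded closed convex $C$ and all such $B_i$ if and only if*

$$
\text{all }\nu_i\ge0,\quad\text{or}\quad\text{one }\nu_i\text{ is negative, the others are positive, and }\sum_{i=1}^m\frac1{\nu_i}\le0.\tag{17}
$$

*For $m=2$, this is condition (4). If (17) fails, then Theorem 3.7 and Corollary 3.8(ii) apply, and there is also an unsolvable system in which every $B_i$ is the gradient of a convex quadratic function.*

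*Proof.* **Step 1.** We identify the type. Put $\Gamma_{ii}=\{(1,1)\}$. Let $\Gamma_{i,i+1}$ be the solid class whose admissible pairs satisfy $\|b+\nu_ia\|\le(1-\nu_i)\|a\|$, and let the other classes be $\{(0,0)\}$. The operator $\rho_iB_i-I$ is of class $\Gamma_{i,i+1}$ exactly when $B_i$ is $\alpha_i$-inverse-strongly monotone. Hence the systems of this type are precisely the systems (16). There is one block.

For given vectors $a_j$, the least possible value of $q_i$ is

$$
\begin{aligned}\bar q_i&=\|a_i\|^2-\nu_i\langle a_i,a_{i+1}\rangle-(1-\nu_i)\|a_i\|\|a_{i+1}\|\\&=\tfrac12\big[\|a_i\|^2-\|a_{i+1}\|^2+\nu_i\|a_i-a_{i+1}\|^2+(1-\nu_i)(\|a_i\|-\|a_{i+1}\|)^2\big].\end{aligned}\tag{18}
$$

**Step 2.** We show that the block is monotone if and only if

$$
\sum_i\nu_ih_i^2\ge0\quad\text{for all real }h_i\text{ with }\sum_ih_i=0.\tag{19}
$$

If (19) holds, apply it to each coordinate of the vectors $a_i-a_{i+1}$. Summing (18) gives $\sum_i\bar q_i\ge0$, so equal weights work.

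Conversely, suppose that the weights $w_i$ work. For positive scalars $a_i$ we have $\bar q_i=a_i(a_i-a_{i+1})$. The function $\sum_iw_i\bar q_i$ therefore attains its minimum at $(1,\dots,1)$. Differentiating there gives $w_i=w_{i-1}$, so the weights are equal.

Given $h_i$ with zero sum, write $h_i=\varphi_i-\varphi_{i+1}$ and take $a_i=(\cos\tau\varphi_i,\sin\tau\varphi_i)$. Then

$$
0\le\sum_i\bar q_i=\frac{\tau^2}2\sum_i\nu_ih_i^2+O(\tau^4),
$$

and (19) follows as $\tau\to0$.

**Step 3.** We evaluate (19). It holds if all $\nu_i\ge0$. Suppose that $\nu_j<0$. Vectors $h$ with two nonzero entries show that (19) requires $\nu_i>0$ for all $i\ne j$. In that case, the minimum of $\sum_{i\ne j}\nu_ih_i^2$ subject to $\sum_{i\ne j}h_i=1$ is $(\sum_{i\ne j}1/\nu_i)^{-1}$. This is at least $-\nu_j$ exactly when $\sum_i1/\nu_i\le0$.

Thus (19) is equivalent to (17), and Theorem 3.6 gives the criterion. For $m=2$, condition (19) reads $\nu_1+\nu_2\ge0$, which is (4).

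**Step 4.** We obtain gradients. If (17) fails, Lemma 3.2 gives vectors $a_i$ with all $\bar q_i<0$. Put $\zeta_i=\|a_i\|$ and $e_i=a_i/\zeta_i$. Choose symmetric orthogonal maps $U_i$ with $U_ie_{i+1}=e_i$, and put

$$
L_{ii}=I,\qquad L_{i,i+1}=-\nu_iI-(1-\nu_i)U_i,
$$

with the other $L_{ij}$ zero. These maps have the required classes, and $\zeta_i(M\zeta)_i=\bar q_i<0$. Step 2 of the proof of Theorem 3.6 uses no other property of the data. It gives an unsolvable system with $\rho_iB_ix=(1-\nu_i)(I-U_i)x+c_i$. Each $I-U_i$ is symmetric and positive semidefinite, as required. ∎

Finally, we return to the constrained problem of [21]. Now $H$ is arbitrary and $C$ may be unbounded. Put $S_i=P_C(I-\rho_iB_i)$ and

$$
G=S_1\cdots S_m,\qquad W=I-(I-\rho_1B_1)S_2\cdots S_m,\qquad L_W=1+\prod_i\max\{1,1-2\nu_i\}.
$$

The fixed points of $G$ are the first components of the solutions of (16). We assume the following.

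- Condition (17) holds, and $A$ and $Q$ are as in Lemma 2.4.
- $T:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$.
- $\Omega:=\mathrm{Fix}(T)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A)$ is nonempty.
- $V:C\to H$ is Lipschitzian and $\eta$-strongly monotone, with $\eta>0$. The operator $\rho F-f$ of [21] is an example.
- $0<\gamma_n\to0$, $\sum\gamma_n=\infty$, and $\bar\theta_n:=\max\{\theta_n,\theta_{n+1}\}=o(\gamma_n)$.

**Algorithm 3.10.** *Initialization:* Choose $x_1\in C$. *Iterative steps:* Given $x_n$, proceed as follows.

*Step 1.* Put $y_n=\frac13(x_n+T^nx_n+T^{n+1}x_n)$.

*Step 2.* Put $u_n=P_C(y_n-\frac1{2L_W}Wy_n)$ and $w_n=P_C(y_n-\frac1{2L_W}Wu_n)$.

*Step 3.* Put $z_n=Qw_n$.

*Step 4.* Put $x_{n+1}=P_C(z_n-\gamma_nVz_n)$.

**Theorem 3.11.** *Under these assumptions, $x_n\to x^*$, where $x^*$ is the unique point of $\Omega$ with $\langle Vx^*,z-x^*\rangle\ge0$ for all $z\in\Omega$.*

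*Proof.* **Step 1.** We show that $W$ is monotone. Complete two points of $C$, taken as first components, to $m$-tuples $x,x'$ by the rule $x_i=S_ix_{i+1}$ for $i=m,\dots,2$. Both tuples satisfy inequalities $2,\dots,m$ of (16). Hence $q_i:=\langle F_i(x)-F_i(x'),x_i-x_i'\rangle\le0$ for $i\ge2$. By (18) and (19),

$$
\langle Wx_1-Wx_1',x_1-x_1'\rangle=q_1\ge\sum_iq_i\ge0.
$$

Also, $W$ is $L_W$-Lipschitzian and $G=P_C(I-W)$, so $\mathrm{Fix}(G)=\mathrm{VI}(C,W)$. Thus $\Omega$ is closed and convex, and $x^*$ exists and is unique.

**Step 2.** We show that the iterates are bounded. Put

$$
\Delta_n=\|x_n-T^nx_n\|^2+\|x_n-T^{n+1}x_n\|^2+\|y_n-u_n\|^2+\|w_n-z_n\|^2 .
$$

The variance identity for three points and Lemmas 2.1 and 2.4 give

$$
\|z_n-x^*\|^2\le(1+\bar\theta_n)^2\|x_n-x^*\|^2-\Delta_n/9.\tag{20}
$$

For large $n$, the map $I-\gamma_nV$ is $(1-\eta\gamma_n/2)$-Lipschitzian. Since $\bar\theta_n=o(\gamma_n)$, eventually

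$$
\|x_{n+1}-x^*\|\le(1-\eta\gamma_n/4)\|x_n-x^*\|+\gamma_n\|Vx^*\|,
$$

which proves boundedness.

**Step 3.** We prove convergence. Strong monotonicity yields

$$
\|x_{n+1}-x^*\|^2\le(1-2\eta\gamma_n)\|z_n-x^*\|^2-2\gamma_n\langle Vx^*,z_n-x^*\rangle+O(\gamma_n^2).
$$

By (20), for large $n$ the right side is at most $(1-2\eta\gamma_n)\|x_n-x^*\|^2+\gamma_nb_n$, where

$$
b_n=-2\langle Vx^*,z_n-x^*\rangle-\frac{\Delta_n}{18\gamma_n}+o(1).
$$

Suppose that $b_n\ge b>0$ along a subsequence. Then $\Delta_n\to0$ along it. After a further extraction, $x_n,y_n,w_n,z_n$ have a common weak limit $z$, and

$$
\|x_n-Tx_n\|\le\|x_n-T^{n+1}x_n\|+(1+\theta_1)\|T^nx_n-x_n\|\to0.
$$

Lemmas 2.1, 2.4 and 2.5 give $z\in\Omega$. Hence $b\le-2\langle Vx^*,z-x^*\rangle\le0$, a contradiction. So $\limsup b_n\le0$, and Lemma 2.6 completes the proof. ∎

**Remark 3.12.** These results relate to earlier work as follows.

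(i) The sufficiency in Theorem 3.6 combines Rosen's weights [16] with [4, 9]. The contribution here is the necessity for every type, together with the encoding in Theorem 3.7.

(ii) When the inequalities in (17) are strict, the monotonicity of $W$ can also be derived from the composition rules of Bartz, Dao and Phan [3]. Theorem 3.9 includes the boundary and proves that the region cannot be enlarged.

(iii) The schemes of [5, 21] require (2), an implicit step, and a hypothesis on the differences of consecutive powers of $T$ along the iterates. Algorithm 3.10 is explicit, covers (4), and needs no such hypothesis. It does assume uniform continuity of $A$ on bounded subsets of $H$, and the rate condition for $\theta_{n+1}$ as well as $\theta_n$.

(iv) The criterion concerns all systems of a given type. Special sets, or relations between the operators such as $B_1=B_2$ in [19], can give solutions outside the region.

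## 4. Examples

**Example 4.1.** Let $H=\mathbb R$, $C=[-1,1]$, $B_1=B_2=I$, $\alpha=\beta=1$, $\rho_1=7/2$ and $\rho_2=1/2$. Equality holds in (4), and (2) fails. The mapping $Gx=P_C(-5x/4)$ is not nonexpansive, and each of its nonzero orbits ends in the cycle $\{-1,1\}$. Nevertheless, $W=\frac94I$ is monotone. With $T=-I$, $A=I$, $Vx=x-1$ and $\gamma_n=1/n$, Theorem 3.11 gives $x_n\to0$, the only point of $\Omega$.

**Example 4.2.** In (1), let $\rho_1=\rho_2=\rho$, and let $B_1,B_2$ be $\eta$-strongly monotone and $L$-Lipschitzian, where $0\le\eta<L$. The class of $\rho B_i-I$ is solid, and the largest value of $t$ in it is $1-2\rho\eta+\rho^2L^2$.

If this value is at most $1$, then $q_1+q_2\ge(\|a_1\|-\|a_2\|)^2\ge0$. Otherwise, choose an admissible pair with $\|a_2\|=1<\|b_{12}\|$, and put $a_1=-b_{12}/\|b_{12}\|$. An orthogonal map exchanging $a_1$ and $a_2$ sends $b_{12}$ to an admissible $b_{21}$. Then $q_1=q_2=1-\|b_{12}\|<0$.

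Hence, in infinite dimensions, solvability on all bounded sets is guaranteed exactly when $\rho\le2\eta/L^2$. For $\eta=0$, no positive $\rho$ qualifies. Thus inverse-strong monotonicity in the GSVI cannot be relaxed to monotonicity and Lipschitz continuity, however small $\rho$ is.

**Example 4.3.** In (3), let $F_i$ be $L_{ij}$-Lipschitzian in $x_j$ and $\eta_i$-strongly monotone in $x_i$, where $0<\eta_i\le L_{ii}$. On a block $J$, the least value of $q_i$ is

$$
\|a_i\|\Big(\eta_i\|a_i\|-\sum_{j\in J\setminus\{i\}}L_{ij}\|a_j\|\Big).
$$

Consider the matrix with zero diagonal and off-diagonal entries $L_{ij}/\eta_i$. By Lemma 3.2 and the Perron–Frobenius theorem, all blocks are monotone exactly when its spectral radius is at most $1$. In infinite dimensions, this dominance condition is therefore necessary as well as sufficient for guaranteed existence on bounded sets.

**Example 4.4.** Let $m=1$ and $\Gamma_{11}=\{(-1,1)\}$, so that $F_1(x)=-x-b$ for some $b$. By Lemma 2.3, a solution need not exist. On the other hand,

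$$
\langle F_1(x),x-z\rangle\le\tfrac12\big(\|z+b\|^2-\|x+b\|^2\big),
$$

so on a bounded set the gap tends to zero along any sequence maximizing $\|x+b\|$. The solidity assumption therefore cannot simply be omitted from Theorem 3.7. When no offending block contains a solid class, Theorem 3.6 still settles exact solvability, but we do not classify approximate solvability.

## References

[1] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis, Fixed point computation: beating brute force with smoothed analysis, preprint, 2025.

[2] G. P. Barker, A. Berman, R. J. Plemmons, Positive diagonal solutions to the Lyapunov equations, Linear Multilinear Algebra 5 (1978), 249–256.

[3] S. Bartz, M. N. Dao, H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, J. Global Optim. 82 (2022), 351–373.

[4] F. E. Browder, Nonlinear monotone operators and convex sets in Banach spaces, Bull. Amer. Math. Soc. 71 (1965), 780–785.

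[5] G. Cai, Y. Shehu, O. S. Iyiola, Strong convergence results for variational inequalities and fixed point problems using modified viscosity implicit rules, Numer. Algorithms 77 (2018), 535–558.

[6] L.-C. Ceng, C.-Y. Wang, J.-C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67 (2008), 375–390.

[7] J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, arXiv:2506.17698.

[8] M. Fiedler, V. Pták, On matrices with non-positive off-diagonal elements and positive principal minors, Czechoslovak Math. J. 12 (1962), 382–400.

[9] P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966), 271–310.

[10] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379–416.

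[11] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747–756.

[12] P.-K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985), 633–639.

[13] P.-K. Lin, K.-K. Tan, H.-K. Xu, Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings, Nonlinear Anal. 24 (1995), 929–946.

[14] A. Megretski, S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, J. Math. Systems Estim. Control 3 (1993), 301–319.

[15] S. Reich, D. V. Thong, Q.-L. Dong, X.-H. Li, V. T. Dung, New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings, Numer. Algorithms 87 (2021), 527–549.

[16] J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, Econometrica 33 (1965), 520–534.

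[17] E. K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, Math. Program. 194 (2022), 569–619.

[18] S. A. Shkarin, On Rolle's theorem in infinite-dimensional Banach spaces, Math. Notes 51 (1992), 311–317.

[19] R. U. Verma, Projection methods, algorithms, and a new system of nonlinear variational inequalities, Comput. Math. Appl. 41 (2001), 1025–1031.

[20] H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[21] The source article, on a modified viscosity subgradient-like extragradient implicit rule for a GSVI with variational inequality and fixed-point constraints (cited from a copy without author or publication data).
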